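# Semicontinuous Families of Measurable Functions and Consistency of Statistical Models on Compact Spaces

Claude

*Autonomous unpublished manuscript*

Consider an identifiable statistical model, dominated by a σ-finite measure, whose likelihood is upper semicontinuous on a compact Hausdorff parameter space. We prove that this space is metrizable. Hence Wald's consistency theorem, under its usual measurability and integrability conditions, needs no countability assumption on the parameter space or the sample space. The proof rests on a subsequence theorem for upper semicontinuous families of measurable functions indexed by a compact Hausdorff space, in which identifiability is not assumed. Every sequence has a subsequence whose upper limit is dominated almost everywhere by the function at a cluster point, unless the functions coincide almost everywhere on a closed set of cluster points that maps onto an uncountable Cantor cube. No axioms beyond ZFC are used. Two examples show that consistency can fail if identifiability holds only at the true parameter, or if compactness is weakened to countable compactness.

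*AMS 2020 subject classifications.* Primary 28A20, 62F12. Secondary 03E17, 54D30, 54E35.

*Key words and phrases:* Maximum likelihood, consistency, identifiability, upper semicontinuity, compactness in measure, control measure, metrizability, subsequence theorem.

## 1. Semicontinuous families of functions

Let $(S,\mathcal A,\mu)$ be a complete σ-finite measure space with $\mu\ne0$, and let $\Theta$ be a compact Hausdorff space. A map $f:S\times\Theta\to[-\infty,\infty]$ will be called a *semicontinuous family* if:

(1) The function $f_\theta=f(\,\cdot\,,\theta)$ is measurable for every $\theta\in\Theta$.

(2) The function $f(s,\,\cdot\,)$ is upper semicontinuous for every $s\in S$.

Two points $\theta,\theta'$ are *equivalent* if $f_\theta=f_{\theta'}$ a.e. The family is *identifiable* if distinct points are never equivalent. It is a *likelihood* if $0\le f<\infty$ and $\int f_\theta\,d\mu\le1$ for all $\theta$. In that case we put

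$$\Theta_0=\Big\{\,\theta\in\Theta\ \Big|\ \int_S f_\theta\,d\mu=1\,\Big\},$$

and the measures $d\pi_\theta=f_\theta\,d\mu$ with $\theta\in\Theta_0$ form a statistical model. The points outside $\Theta_0$, if any, serve to compactify it.

Wald's proof [17] of the consistency of maximum likelihood turns on the relation

$$\inf_{U\ni\theta}\ \int_S\ \sup_{\eta\in U}\log\frac{f_\eta}{f_{\theta_0}}\ d\pi_{\theta_0}=\int_S\log\frac{f_\theta}{f_{\theta_0}}\ d\pi_{\theta_0},\tag{3}$$

where $U$ runs through the neighbourhoods of $\theta$. In a metric space this comes from the monotone convergence theorem. That theorem is false for nets, so compactness of $\Theta$ appears to be insufficient.

Two ways of supplying a metric have been studied in this connection. Hoffmann-Jørgensen [8] requires the pointwise closure of the densities to be compact and metrizable. Peskir [13] requires conditional compactness in $L^0(\nu)$ for a control measure $\nu$, expressed by the Fréchet–Šmulian conditions, together with upper semicontinuity over small balls of $L^0(\nu)$. We ask whether such hypotheses are already consequences of compactness, semicontinuity and identifiability.

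The difficulty is to produce something countable when nothing countable is given. If $L^1(\mu)$ is separable, or if $f$ is jointly measurable as in [13], then the densities form a separable subset of $L^1(\mu)$ and the rest is elementary. We assume neither.

The closest earlier work concerns families that are continuous in $\theta$, that is, pointwise compact sets of measurable functions.

- A. Ionescu Tulcea (Bellow) [9], [10] proved that such a set is metrizable if it is identifiable and either sequentially compact or convex.
- Fremlin's subsequence theorem [5] gives compactness in measure when $\mu$ is finite and perfect. Talagrand [15] showed that perfectness cannot simply be omitted.
- Whether identifiability alone gives metrizability is Bellow's problem, see [6] (463Za). The positive answers in [16] and [7] (§536) use additional axioms such as the continuum hypothesis.

We treat semicontinuous families. For these the function at a cluster point is only bounded from below by the sequence that approaches it, and the functions do not determine the topology of $\Theta$. We also replace identifiability by a much weaker condition, which we now describe.

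Let $\lambda$ be the least cardinality of a set $E\subset\mathbf N^{\mathbf N}$ with the following property:

(4) For every $b\in\mathbf N^{\mathbf N}$ there is $e\in E$ such that $e(n)\ne b(n)$ for all $n\ge1$.

A countable set $\{e_n\mid n\ge1\}$ fails (4), as $b(n)=e_n(n)$ shows. Thus $\aleph_1\le\lambda\le\mathfrak c$. It is known that $\lambda$ is the least number of meagre sets covering the real line, see [1], but only the definition will be used.

A closed set $L\subset\Theta$ will be called a *block* if all its points are equivalent and $L$ maps continuously onto $\{0,1\}^\lambda$. A block has at least $2^{\aleph_1}$ points and is not metrizable. So there are no blocks if the family is identifiable, or more generally if every equivalence class is countable or metrizable.

Our main result, theorem 6, says that in the absence of blocks every sequence $(\theta_n)$ has a subsequence and a cluster point $\theta$ with $\limsup_k f_{\theta_{n_k}}\le f_\theta$ a.e. For an identifiable likelihood with $\Theta=\Theta_0$ this implies that $\Theta$ is metrizable (theorem 8), and Wald's argument then applies (theorem 9). For continuous families it gives a form of Fremlin's theorem on arbitrary σ-finite measure spaces (corollary 7), which contains a positive answer to Bellow's problem as a special case.

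The proof uses the two sides of the definition of $\lambda$ against each other. Since no smaller set satisfies (4), a sequence violating the conclusion produces a map onto $\{0,1\}^\lambda$. Since some set of size $\lambda$ does satisfy (4), any such map produces a block. The value of $\lambda$ is therefore irrelevant, and this is why no extra axiom is needed.

Stabilized essential suprema, irreducible maps and Cantor cubes are used in the work of Talagrand and Fremlin on the continuous case, see [7] (§536), and we borrow these tools. The new step is lemma 5, with its combinatorial basis in lemma 3 (ii). We also need the following result, see [14] and [11] (3.18).

**Theorem 1. (Šapirovskiĭ)**

*Let $V$ be a non-empty compact Hausdorff space and let $\kappa$ be an uncountable cardinal. Suppose that no closed subset of $V$ maps continuously onto $\{0,1\}^\kappa$. Then there are a point $\theta\in V$ and a family of fewer than $\kappa$ non-empty open subsets of $V$ such that every neighbourhood of $\theta$ contains a member of the family.*

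## 2. Subsequence theorem

Throughout this section $f$ is a semicontinuous family. We may replace $\mu$ by an equivalent probability measure and compose $f$ with an increasing homeomorphism of $[-\infty,\infty]$ onto $[0,1]$. Neither change affects theorem 6. In the four lemmas that precede it we therefore assume $\mu(S)=1$ and $0\le f\le1$.

**Lemma 2.**

*Let $(Q,\preceq)$ be a non-empty preordered set in which every decreasing sequence has a lower bound, and let $m:Q\to[0,1]$ be order preserving. Then there is $q\in Q$ such that $m(q')=m(q)$ for all $q'\preceq q$.*

**Proof.** Starting from any $q_1$, choose $q_{n+1}\preceq q_n$ with $m(q_{n+1})<\inf_{q'\preceq q_n}m(q')+1/n$. Let $q$ be a lower bound of this sequence. If $q'\preceq q$, then

$$m(q')\le m(q)\le m(q_{n+1})<m(q')+1/n$$

for all $n\ge1$. □

Let $T$ be the set of all functions from a countable ordinal into $\mathbf N$. If $b\in T$ and $\sigma$ is a finite sequence in $\mathbf N$, then $b\sigma\in T$ denotes $b$ followed by $\sigma$. The first part of the next lemma is a known fact about closed null sets, compare [2].

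**Lemma 3.**

(i) *Let $\mathcal C\subset\mathcal A$ be a countable algebra. A union of fewer than $\lambda$ null sets, each of which is a countable intersection of members of $\mathcal C$, is a null set.*

(ii) *There are a set $\Lambda$ of cardinality $\lambda$ and sets $A(b)\subset\Lambda$ for $b\in T$, with $A(\emptyset)=\Lambda$, such that:*

(5) *Every $A(b)$ has cardinality $\lambda$.*

(6) *If $b'$ extends $b$, then $A(b')\subset A(b)$.*

(7) *For every $b\in T$ and every finite $F\subset\Lambda$ there is a finite sequence $\sigma$ with $A(b\sigma)\cap F=\emptyset$.*

**Proof.** (i) Let $N_i$ be the given null sets and let $\varepsilon>0$. For each $n\ge1$ list the members of $\mathcal C$ of measure less than $\varepsilon2^{-n}$ as $C_{n,1},C_{n,2},\dots$, with repetitions allowed. Each $N_i$ is the intersection of a decreasing sequence in $\mathcal C$ whose measures tend to zero. Hence there is $e_i\in\mathbf N^{\mathbf N}$ with $N_i\subset C_{n,e_i(n)}$ for all $n$.

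The functions $e_i$ are too few to satisfy (4). So some $b\in\mathbf N^{\mathbf N}$ agrees with each $e_i$ in at least one place. Every $N_i$ is then contained in $\bigcup_nC_{n,b(n)}$, which has measure at most $\varepsilon$.

(ii) Let $\gamma$ be an infinite countable ordinal. Using a bijection between $\gamma$ and $\mathbf N$ we obtain a set $E_\gamma\subset\mathbf N^\gamma$ of cardinality $\lambda$ such that every $b\in\mathbf N^\gamma$ differs at every place from some member of $E_\gamma$. Extend the members of $E_\gamma$ arbitrarily to functions on $\omega_1$.

List the functions so obtained, for all $\gamma$, as $(e_\alpha\mid\alpha\in\Lambda)$, repeating each of them $\lambda$ times. Since $\lambda\ge\aleph_1$, the set $\Lambda$ has cardinality $\lambda$. Define

$$A(b)=\{\,\alpha\in\Lambda\mid e_\alpha(\xi)\ne b(\xi)\ \text{ for all }\xi\text{ in the domain of }b\,\}.$$

Statement (6) is clear. Statement (5) holds by construction when $b$ has infinite domain, and then by (6) for all $b$. If $b$ has domain $\gamma$ and $F=\{\alpha_0,\dots,\alpha_k\}$, then

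$$\sigma=\big(e_{\alpha_0}(\gamma),\ e_{\alpha_1}(\gamma+1),\ \dots,\ e_{\alpha_k}(\gamma+k)\big)$$

satisfies (7). □

**Lemma 4.**

*Let $(\theta_n\mid n\ge1)$ be a sequence in $\Theta$ such that no closed set of its cluster points maps continuously onto $\{0,1\}^\lambda$. Then there are an infinite set $I\subset\mathbf N$ and a cluster point $\theta$ of $(\theta_n\mid n\in I)$ such that $\limsup_{n\in I}f_{\theta_n}\le f_\theta$ a.e.*

**Proof.** For infinite $I\subset\mathbf N$ put $g_I=\limsup_{n\in I}f_{\theta_n}$. Order the infinite subsets of $\mathbf N$ by inclusion modulo finite sets. Decreasing sequences have lower bounds by diagonalization, so lemma 2 applies to $m(I)=\int g_I\,d\mu$. It gives an infinite set $I$ such that, with $g=g_I$,

$$g_J=g\quad\text{a.e. for every infinite }J\subset I.\tag{8}$$

The set $V$ of cluster points of $(\theta_n\mid n\in I)$ is non-empty and compact. By theorem 1 there are $\theta\in V$ and fewer than $\lambda$ non-empty relatively open sets $G_i\subset V$ such that every neighbourhood of $\theta$ contains some $G_i$.

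For each $i$ choose a point of $G_i$ and a closed neighbourhood $B_i$ of it in $\Theta$ with $B_i\cap V\subset G_i$. Then $J_i=\{n\in I\mid\theta_n\in B_i\}$ is infinite, and all cluster points of $(\theta_n\mid n\in J_i)$ lie in $G_i$.

Let $\mathcal C$ be the countable algebra generated by the sets $\{f_{\theta_n}<r<g\}$ with $n\in I$ and $r$ rational. We have

$$\{g_{J_i}<g\}=\bigcup_{r\in\mathbf Q}\ \bigcup_{k\ge1}\ \bigcap_{n\in J_i,\ n\ge k}\{f_{\theta_n}<r<g\}.$$

By (8) each intersection on the right is null. Since $\lambda$ is uncountable, there are fewer than $\lambda$ triples $(i,r,k)$. Lemma 3 (i) therefore gives a single null set $N$ outside which $g_{J_i}\ge g$ for all $i$.

Fix $s\notin N$ and $\varepsilon>0$. By (2) the set $U=\{\eta\in\Theta\mid f(s,\eta)<f(s,\theta)+\varepsilon\}$ is an open neighbourhood of $\theta$, so it contains some $G_i$. The compact set $\Theta\setminus U$ contains no cluster point of $(\theta_n\mid n\in J_i)$. Hence $\theta_n\in U$ for all but finitely many $n\in J_i$, and

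$$g(s)\le g_{J_i}(s)\le f(s,\theta)+\varepsilon.$$

Thus $g\le f_\theta$ outside $N$. □

**Lemma 5.**

*Every closed subset of $\Theta$ that maps continuously onto $\{0,1\}^\lambda$ contains a block.*

**Proof.** Take $\Lambda$ and $A(b)$ from lemma 3 (ii). Let $K\subset\Theta$ be closed and let $\varphi:K\to\{0,1\}^\Lambda$ be a continuous surjection. Write $\varphi_b$ for $\varphi$ followed by the projection onto $\{0,1\}^{A(b)}$.

For non-empty $W\subset\Theta$ let $u_W$ be the essential supremum of $\{f_\theta\mid\theta\in W\}$. We take a version of $u_W$ that is the pointwise supremum of $f_\theta$ over a countable subset of $W$.

Let $Q$ consist of all pairs $(b,W)$ such that $b\in T$, the set $W\subset K$ is closed, and

$$\varphi_b(W)=\{0,1\}^{A(b)}.$$

It contains $(\emptyset,K)$. Put $(b',W')\preceq(b,W)$ if $b'$ extends $b$ and $W'\subset W$.

Suppose that $(b_n,W_n)$ is a decreasing sequence in $Q$, and let $b=\bigcup_nb_n\in T$. By (6), for every $z\in\{0,1\}^{A(b)}$ the compact sets $W_n\cap\varphi_b^{-1}(z)$ are non-empty. They decrease, so their intersection is non-empty. Hence $(b,\bigcap_nW_n)$ is a lower bound in $Q$.

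Apply lemma 2 to $m(b,W)=\int u_W\,d\mu$. Since $u_{W'}\le u_W$ a.e. for $W'\subset W$, we obtain a pair $(b,W)\in Q$, fixed from now on, such that

$$u_{W'}=u_W\quad\text{a.e. whenever }(b',W')\preceq(b,W).\tag{9}$$

By compactness and Zorn's lemma there is a minimal closed set $L\subset W$ with $\varphi_b(L)=\{0,1\}^{A(b)}$. In view of (5) it remains to show that all points of $L$ are equivalent.

Since $\lambda\le\mathfrak c$, the cube $\{0,1\}^{A(b)}$ has a countable dense subset $D$, see [4] (2.3.15). For $d\in D$ and a finite sequence $\sigma$ put

$$L_{\sigma,d}=\{\,\theta\in L\mid\varphi(\theta)(\alpha)=d(\alpha)\ \text{ for all }\alpha\in A(b)\setminus A(b\sigma)\,\}.$$

This set is closed. The coordinates in $A(b\sigma)$ are unrestricted, so $(b\sigma,L_{\sigma,d})$ belongs to $Q$ and lies below $(b,W)$. There are only countably many pairs $(\sigma,d)$. By (9) there is therefore a null set $N$ such that

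$$u_{L_{\sigma,d}}(s)=u_W(s)\quad\text{for all }s\notin N\text{ and all }\sigma,d.\tag{10}$$

We claim that every non-empty relatively open set $U\subset L$ contains some $L_{\sigma,d}$. By the minimality of $L$, the closed set $\varphi_b(L\setminus U)$ is not the whole cube. Hence there are $d\in D$ and a finite set $F\subset A(b)$ such that no point of $\varphi_b(L\setminus U)$ agrees with $d$ on $F$. By (7) choose $\sigma$ with $F\subset A(b)\setminus A(b\sigma)$. Then $L_{\sigma,d}\subset U$, as claimed.

Now let $\theta\in L$, $s\notin N$ and $\varepsilon>0$. Apply the claim to $U=\{\eta\in L\mid f(s,\eta)<f(s,\theta)+\varepsilon\}$. By (10) and our choice of versions,

$$u_W(s)=u_{L_{\sigma,d}}(s)\le\sup_{\eta\in U}f(s,\eta)\le f(s,\theta)+\varepsilon.$$

Thus $f_\theta\ge u_W$ outside $N$. Since $\theta\in W$, we also have $f_\theta\le u_W$ a.e. Hence $f_\theta=u_W$ a.e. for every $\theta\in L$, and $L$ is a block. □

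**Theorem 6.**

*Let $f$ be a semicontinuous family on a σ-finite measure space, indexed by a compact Hausdorff space $\Theta$. For every sequence $(\theta_n\mid n\ge1)$ in $\Theta$ at least one of the following holds:*

(i) *There are $n_1<n_2<\dots$ and a cluster point $\theta$ of $(\theta_{n_k})$ such that*

$$\limsup_{k\to\infty}f(s,\theta_{n_k})\le f(s,\theta)\quad\text{for almost all }s\in S.$$

(ii) *The set of cluster points of $(\theta_n)$ contains a block.*

**Proof.** If some closed set of cluster points maps continuously onto $\{0,1\}^\lambda$, then lemma 5 gives (ii). Otherwise lemma 4 gives (i). □

We regard a pointwise compact set of measurable functions as a family indexed by itself.

**Corollary 7.**

(i) *Let $(g_n)$ be a sequence of measurable functions on a σ-finite measure space, all of whose cluster points in $[-\infty,\infty]^S$ are measurable. Then either a subsequence converges a.e. to a cluster point, or the cluster points contain a block. In the second case there are at least $2^{\aleph_1}$ cluster points that are equal a.e.*

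(ii) *Let $\nu$ be a finite measure and let $K\subset\mathbf R^S$ be a pointwise compact set of $\nu$-measurable functions. If $K$ contains no block, then $K$ is compact in $L^0(\nu)$. If no two members of $K$ are equal $\nu$-a.e., then the pointwise topology and the topology of $L^0(\nu)$ agree on $K$, so $K$ is metrizable.*

**Proof.** (i) Let $\Theta$ be the closure of $\{g_n\mid n\ge1\}$ in $[-\infty,\infty]^S$. On two copies $S\times\{-1,1\}$ of the measure space define $f((s,j),g)=j\,g(s)$. For this family, alternative (i) of theorem 6 reads $\limsup_kg_{n_k}\le g\le\liminf_kg_{n_k}$ a.e.

(ii) Compactness in $L^0(\nu)$ follows from (i). Suppose that no two members of $K$ are equal a.e., and let $g_n\to g$ in $\nu$-measure within $K$. Every subsequence has a further subsequence converging to $g$ a.e. Each pointwise cluster point of the latter equals $g$ a.e., and hence equals $g$. By compactness that subsequence converges pointwise to $g$.

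It follows that $g_n\to g$ pointwise. The identity map is thus a continuous bijection from a compact metric space onto a Hausdorff space, and so it is a homeomorphism. □

In the language of [13], any finite control measure that distinguishes the members of a pointwise compact set of measurable real functions automatically satisfies the Fréchet–Šmulian conditions.

## 3. Consistency theorem

We now turn to likelihoods. Fix a measurable function $w>0$ with $\int w\,d\mu=1$. A set of densities is *uniformly integrable* if $\int(g-Mw)^+d\mu\to0$ as $M\to\infty$, uniformly over its members $g$.

A *network* for a topological space is a family of subsets such that every open set is a union of some of them. Countable spaces and continuous images of separable metric spaces have countable networks.

**Theorem 8.**

*Let $f$ be a likelihood in the sense of section 1, and put $\Xi_0=\{f_\theta\mid\theta\in\Theta_0\}\subset L^1(\mu)$.*

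(i) *If $\Theta$ contains no block, then $\Xi_0$ is closed and separable in $L^1(\mu)$. If $\Xi_0$ is also uniformly integrable, then it is compact.*

(ii) *If $f$ is identifiable, then $f_\theta\mapsto\theta$ is a continuous bijection from the Polish space $\Xi_0$ onto $\Theta_0$. In particular $\Theta_0$ is analytic.*

(iii) *If $f$ is identifiable and $\Theta\setminus\Theta_0$ has a countable network, then $\Theta$ is metrizable. This applies in particular when every $f_\theta$ is a probability density.*

**Proof.** We begin with an observation:

(11) If $\theta_n\in\Theta_0$ and $f_{\theta_n}\to g$ both a.e. and in $L^1(\mu)$, then $f_\theta=g$ a.e. for every cluster point $\theta$ of $(\theta_n)$.

Indeed, (2) gives $f_\theta\ge\liminf_nf_{\theta_n}=g$ a.e., while $\int f_\theta\,d\mu\le1=\int g\,d\mu$.

(i) It follows from (11) that $\Xi_0$ is closed. For $\delta>0$ and $M\in\mathbf N$ put

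$$\Xi(\delta,M)=\Big\{\,g\in\Xi_0\ \Big|\ \int_S(g-Mw)^+d\mu\le\delta\,\Big\}.$$

Let $(f_{\theta_n})$ be a sequence in this set. By theorem 6 we may pass to a subsequence for which $\limsup_nf_{\theta_n}\le f_\theta$ a.e. with some $\theta\in\Theta$. We have

$$(f_{\theta_n}-f_\theta)^+\le\big(\min(f_{\theta_n},Mw)-f_\theta\big)^++(f_{\theta_n}-Mw)^+.$$

The first term on the right tends to zero a.e. and is bounded by $Mw$. Since $\int(f_{\theta_n}-f_\theta)\,d\mu\ge0$, it follows that

$$\limsup_{n\to\infty}\|f_{\theta_n}-f_\theta\|_1\le2\limsup_{n\to\infty}\int_S(f_{\theta_n}-f_\theta)^+d\mu\le2\delta.$$

Hence $\Xi(\delta,M)$ contains no infinite set with mutual distances at least $5\delta$, and so it is covered by finitely many balls of radius $5\delta$.

For every $\delta$ we have $\Xi_0=\bigcup_M\Xi(\delta,M)$, which proves separability. Under uniform integrability a single $M$ suffices for each $\delta$. Then $\Xi_0$ is totally bounded, and therefore compact.

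(ii) An identifiable family has no blocks, so $\Xi_0$ is Polish by (i). Let $f_{\theta_n}\to f_\theta$ in $\Xi_0$. Every subsequence has a further subsequence converging a.e. By (11) and identifiability the corresponding parameters have $\theta$ as their only cluster point, so they converge to $\theta$. Hence $\theta_n\to\theta$.

(iii) By (ii) the space $\Theta_0$ has a countable network, and hence so does $\Theta$. A compact Hausdorff space with a countable network has a countable base, see [4] (3.1.19), and is therefore metrizable. □

Suppose that $f$ is identifiable, $\Theta=\Theta_0$ and $\Xi_0$ is uniformly integrable. Then theorem 8 shows that the topology of $\Theta$ is exactly that of convergence in $\mu$-measure of the densities. So $\mu$ itself is a control measure with the compactness required in [13], and suprema over shrinking balls decrease pointwise to the density at the centre.

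Some condition on $\Theta\setminus\Theta_0$ is needed in (iii). Let $S$ be one point of mass one, and let $\Theta$ be the one-point compactification of the discrete set $[0,1)$. Put $f(\theta)=\theta$ on $[0,1)$ and $f(\infty)=1$. This likelihood is identifiable, but $\Theta$ is not metrizable.

Let $\theta_0\in\Theta_0$, and let $X_1,X_2,\dots$ be independent with law $\pi=\pi_{\theta_0}$. Put

$$\ell_n(\theta)=\frac1n\sum_{j=1}^n\log\frac{f(X_j,\theta)}{f(X_j,\theta_0)},\qquad f_U=\sup_{\theta\in U}f_\theta .$$

**Theorem 9.**

*Let $f$ be an identifiable likelihood on a compact Hausdorff space $\Theta$, in the sense of section 1. Assume:*

(12) *Either $\Theta\setminus\Theta_0$ has a countable network (for instance, it is empty or a single point), or $f(s,\,\cdot\,)$ is continuous for every $s$.*

(13) *The topology of $\Theta$ has a base $\mathcal U$ such that $f_U$ is measurable for all $U\in\mathcal U$.*

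(14) *Every $\theta\ne\theta_0$ lies in some $U\in\mathcal U$ with $\int\log^+(f_U/f_{\theta_0})\,d\pi<\infty$.*

*Then, outside one null set,*

$$\limsup_{n\to\infty}\ \sup_{\theta\notin G}\ \ell_n(\theta)<0\quad\text{for every neighbourhood }G\text{ of }\theta_0.\tag{15}$$

*Consequently every sequence $\hat\theta_n$ with $\liminf_n\ell_n(\hat\theta_n)\ge0$ a.s. converges a.s. to $\theta_0$. This includes every sequence of maximum likelihood estimators. In the continuous case (13) holds automatically.*

**Proof.** The space $\Theta$ is metrizable. In the first case of (12) this is theorem 8 (iii). In the second case $\theta\mapsto f_\theta$ is a homeomorphism onto a pointwise compact subset of $\mathbf R^S$, and corollary 7 (ii) applies with $d\nu=w\,d\mu$. In that case $f_U$ is a supremum over a countable dense subset of the open set $U$, which gives (13).

The rest is Wald's argument. Let $\theta\ne\theta_0$. Choose a decreasing neighbourhood base $U_k\in\mathcal U$ at $\theta$, with $U_1$ as in (14). By (2) we have $f_{U_k}\downarrow f_\theta$, so (3) holds by monotone convergence. Since $\log x\le x-1$,

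$$\int_S\log\frac{f_\theta}{f_{\theta_0}}\,d\pi\le\int_{\{f_{\theta_0}>0\}}f_\theta\,d\mu-1\le0.$$

Equality throughout would force $f_\theta=f_{\theta_0}$ a.e. on $\{f_{\theta_0}>0\}$, and then $f_\theta=0$ a.e. elsewhere. Identifiability excludes this. Hence $\int\log(f_{U_k}/f_{\theta_0})\,d\pi<0$ for some $k$.

If $G$ is an open neighbourhood of $\theta_0$, finitely many such sets cover $\Theta\setminus G$. The strong law of large numbers, applied to each of them, gives (15) a.s. for this $G$. A countable neighbourhood base at $\theta_0$ yields a single null set. The statement about $\hat\theta_n$ is immediate from (15). □

The first example below shows that the second alternative of theorem 6 cannot be omitted. It also shows that theorem 9 fails if identifiability is assumed only at $\theta_0$.

**Example 10.**

Let $S=\{-1,1\}^{\mathbf N}$. Talagrand [15] constructed an extension $\mu$ of the fair product measure under which $\lim_ps=1$ a.e. for every free ultrafilter $p$ on $\mathbf N$, see also [6] (§464). Let $\Theta=\beta\mathbf N$ and define

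$$f(s,k)=1-\tfrac12s_k\quad(k\in\mathbf N),\qquad f(s,p)=\max\big(1,\ 1-\tfrac12\lim\nolimits_ps\big)\quad(p\in\beta\mathbf N\setminus\mathbf N).$$

This is a likelihood with values in $[\frac12,\frac32]$, and $\Theta=\Theta_0$. Each integer is equivalent only to itself, while $\beta\mathbf N\setminus\mathbf N$ is one equivalence class. Along any infinite set of integers we have $\limsup f_k=\frac32$ a.e., so alternative (i) of theorem 6 fails.

For non-empty open $U$, the function $f_U$ is a finite maximum or equals $\frac32$ a.e. Thus (12)–(14) hold. Given $\theta_0\in\mathbf N$, let $\hat\theta_n$ be the least integer $k\ne\theta_0$ with $f(X_j,k)=\frac32$ for all $j\le n$. It exists a.s. and maximizes the likelihood. It does not converge to the isolated point $\theta_0$.

The second example shows that countable compactness, which is enough for a maximum of the likelihood to exist, is not enough for consistency. The device of prescribing ultrafilter limits is adapted from constructions of countably compact groups, compare [3].

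**Example 11.**

*There is an identifiable model on a countably compact, completely regular Hausdorff space $\Theta$ with the following properties. Its densities are continuous in $\theta$, take values in $\{\frac12,\frac32\}$ and satisfy (13) and (14). They form a non-separable subset of $L^1(\mu)$. At every $\theta_0$ some sequence of maximum likelihood estimators a.s. fails to converge to $\theta_0$.*

**Proof.** Let $\Theta$ be the set of ordinals below $\mathfrak c$. Since $\mathfrak c$ has uncountable cofinality, the countably infinite subsets of $\Theta$ can be listed, with repetitions allowed, as $(C_\alpha\mid\omega\le\alpha<\mathfrak c)$ with $C_\alpha\subset\alpha$.

A free ultrafilter on a countable set is a *weak P-point* if it is not in the closure of any countable set of other free ultrafilters. Kunen [12] proved in ZFC that weak P-points exist. Placing one on each member of an almost disjoint family of size $\mathfrak c$ shows that every countably infinite set carries at least $\mathfrak c$ of them. We can thus choose weak P-points $p_\alpha$ on $C_\alpha$ that are distinct as ultrafilters on $\Theta$. Put

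$$S=\{\,s\in\{-1,1\}^\Theta\mid s(\alpha)=\lim\nolimits_{p_\alpha}s\ \text{ for all }\alpha\ge\omega\,\}.$$

We show that $S$ meets every set of positive fair product measure in the product σ-algebra. Such a set contains a cylinder over a compact set $K\subset\{-1,1\}^D$ of positive measure, where $D$ is countable. By enlarging $D$ we may suppose that $D'=\{\alpha\in D\mid\alpha\ge\omega\}$ is non-empty and that $C_\alpha\subset D$ for all $\alpha\in D'$.

By the weak P-point property, each $p_\alpha$ with $\alpha\in D'$ contains a subset of $C_\alpha$ belonging to none of the others. Enumerate these sets and remove from each its predecessors. This gives pairwise disjoint sets $B_\alpha\in p_\alpha$ with $B_\alpha\subset C_\alpha$. Define a continuous group homomorphism

$$R:\{-1,1\}^D\to\prod_{\alpha\in D'}\{-1,1\}^{B_\alpha},\qquad(Rs)(\beta)=s(\beta)\,s(\alpha)\quad(\beta\in B_\alpha).$$

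Any finite number of equations $(Rs)(\beta)=z(\beta)$ can be solved in decreasing order of $\beta$. By compactness $R$ is onto. It therefore carries Haar measure to Haar measure, and the compact set $R(K)$ has positive measure.

Each set $\{z\in\{-1,1\}^{B_\alpha}\mid\lim_{p_\alpha}z=1\}$ has outer measure one by Sierpiński's theorem, see [6] (§464). Their product then has outer measure one too, so it meets $R(K)$. This gives $s\in K$ with $s(\alpha)=\lim_{p_\alpha}s$ for all $\alpha\in D'$. Since $C_\alpha\subset\alpha$, transfinite recursion extends $s$ to a member of $S$.

Thus $S$ carries a complete probability measure $\mu$ under which the coordinates $s(\theta)$ are independent fair signs. Give $\Theta$ the weakest topology making every $s\in S$ continuous. It is completely regular and Hausdorff. It is countably compact, because every neighbourhood of $\alpha$ contains infinitely many points of $C_\alpha$. No sequence of distinct points converges, because independent fair signs do not converge.

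Put $f(s,\theta)=1+\frac12s(\theta)$. These densities have mutual $L^1$-distance $\frac12$. Conditions (13) and (14) hold as in example 10. The least finite ordinal $k\ne\theta_0$ with $f(X_j,k)=\frac32$ for all $j\le n$ exists a.s. and is a maximum likelihood estimator. Since it never equals $\theta_0$, it cannot converge to $\theta_0$. □
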